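# How Far Do Deconfounding Flows Extend? Exact Graphical Criteria and Sharp Bounds Beyond the Back Door

Claude

*Autonomous unpublished manuscript*

## Abstract

A deconfounding flow learns a counterfactual distribution by transporting the observed outcome distribution of the same treatment arm. Under back-door adjustment, Dance et al. (2026) prove four similarities between these distributions: shared support and tails, a total variation bound, a Wasserstein bound, and shared invariant features. They ask which survive in other causal settings. We answer this for a binary treatment and every acyclic causal graph with hidden variables in which the outcome does not cause the treatment.

When the other observed variables are finite and have full joint support with the treatment, the similarities hold on four strictly nested classes of graphs, each recognizable in polynomial time. For every graph outside a class, we construct models in which that similarity fails essentially as badly as consistency allows. The front-door graph lies outside all four classes. Under treatment overlap alone, with general state spaces, three of the classes coincide. On this common class, the constants are controlled by the number $m$ of times a causal path can re-enter the district of the treatment. The density ratio is $O(\epsilon^{-(2m+1)})$ at overlap $\epsilon$, and the total variation bound gains a factor $\min\{2m+1,O(\log(e/\tau))\}$ at imbalance $\tau$. An explicit family of graphs shows that both bounds are sharp.

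## 1 Introduction

Generating outcomes under an intervention is easier when one can start from a distribution that resembles the target. Dance et al. (2026), cited below as [D], start from the observed distribution $\mathbb P_{Y\mid a}$ in arm $a$ and learn a flow to the counterfactual distribution $\mathbb P_{Y(a)}$. If the covariates $X$ satisfy conditional exchangeability and overlap, they show the following.

- The two distributions have the same support and tail class [D, Theorem 3.1].
- They are close in total variation if $X$ is nearly balanced across arms [D, Eq. (2)].
- They are close in Wasserstein distance under a similar condition and a Lipschitz assumption [D, Theorem 3.2].
- They agree on every feature of $Y$ that is independent of $X$ in arm $a$ [D, Theorem 3.3].

Their conclusion asks for a characterization of the similarities that hold in other causal settings, and names the front door as an example.

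One might expect the similarities to stand or fall together, or to follow from identification. Neither is true. We determine how far each one extends:

1. We give a necessary and sufficient graphical condition for each similarity, for a binary treatment and finite variables $(X,A)$ with full support. The four conditions are strictly nested, even among identified effects.
2. We construct a counterexample on every graph that violates a condition. For invariant features, the construction has the variables disclose a secret only in the other treatment arm.
3. Under the overlap assumption of [D] alone, we show that one condition governs support, total variation and invariant features. We bound the constants in terms of a graph parameter $m$ and prove matching lower bounds for every $m$.

## 2 Background and Related Work

All spaces are standard Borel. We write $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, and $\oplus$ denotes addition modulo two.

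### 2.1 Counterfactual Distributions in Graphs with Hidden Variables

Let $G$ be a graph on $V=X\cup\{A,Y\}$ with directed and bidirected edges and no directed cycle. The treatment $A$ takes the values $a$ and $\bar a=1-a$ in $\{0,1\}$, and $p_a=\mathbb P(A=a)$. The outcome $Y\in\mathbb R^p$ is not an ancestor of $A$.

We delete all vertices that are ancestors of neither $A$ nor $Y$, since they affect neither distribution. Thus $Y$ has no children. The symbol $X$ denotes both the remaining vertices and their joint value, in a product space $\mathcal X$. It may include mediators and instruments as well as covariates.

A **model** on $G$ assigns each vertex $v$ the value $f_v(\mathrm{pa}(v),U_v)$. We require $(U_v)_{v\in S}$ and $(U_v)_{v\in T}$ to be independent whenever no bidirected edge joins the disjoint sets $S$ and $T$. Replacing the argument $A$ by $a$ in every equation defines $X(a)$ and $Y(a)$. We use two positivity assumptions:

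- **Overlap**, as in [D]: $\mathbb P(A=a\mid X)\in[\epsilon,1-\epsilon]$ almost surely, for some $\epsilon>0$. We put $\rho=(1-\epsilon)/\epsilon$.
- **Full positivity**: $\mathcal X$ is finite and every value of $(X,A)$ has positive probability.

The second implies the first. Neither restricts $Y$.

Every model satisfies the consistency identity underlying the bounds of Manski (1990):

$$\mathbb P_{Y(a)}=p_a\,\mathbb P_{Y\mid a}+(1-p_a)\,\mathbb P_{Y(a)\mid A=\bar a}.\tag{1}$$

Our counterexamples prescribe the two distributions on the right freely. Throughout, $\mu$ and $\nu$ are arbitrary distributions on $\mathbb R^p$.

**Definition 2.1 (Extremal Model).** A model is *$\eta$-extremal* if $p_a=1/2$ and, for some $\eta_0,\eta_1\in[0,\eta]$,

$$\mathbb P_{Y\mid a}=(1-\eta_0)\mu+\eta_0\nu,\qquad \mathbb P_{Y(a)\mid A=\bar a}=\eta_1\mu+(1-\eta_1)\nu.$$

In a $0$-extremal model the source is $\mu$ and the target is $(\mu+\nu)/2$. If $\mu$ is Gaussian and $\nu$ is Cauchy, for example, no Lipschitz map transports source to target.

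### 2.2 Existing Graphical Criteria

Complete criteria are known for identification (Huang and Valtorta, 2006; Shpitser and Pearl, 2006) and for adjustment (Shpitser et al., 2010). Recent work studies when the front-door formula is valid (Wu and Robeva, 2026; arXiv:2612.17270), and likewise the napkin formula (arXiv:2612.42691). These results concern whether and how $\mathbb P_{Y(a)}$ can be computed. Our question is whether it resembles $\mathbb P_{Y\mid a}$.

We borrow several tools. Our positive results use the district factorization of Tian and Pearl (2002). Condition (T) below is their condition on the children of $A$, called primal fixability by Bhattacharya et al. (2022), with $Y$ counted as a child. Lemma A.2 is their identification formula, which we prove under overlap alone and without densities.

Parity counterexamples go back to Shpitser and Pearl (2006). The obstruction in condition (S) is one case of dense connection (Shpitser et al., 2018). Evans (2021) showed that densely connected variables can be made equal, and Theorem 3.1(ii) is essentially his construction.

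For invariant features we use conditional disclosure of secrets (Gertner et al., 2000). The keys are chained as in the Benaloh–Rudich connectivity scheme (see Beimel, 2011).

## 3 Similarities between Observational and Counterfactual Distributions

A *district* is a connected component for the bidirected edges, and a *spouse* is a bidirected neighbor. Let $D_A$ be the district of $A$ in $G$. Let $N$ consist of $Y$ and all vertices with a directed path to $Y$ that avoids $A$. Let $D_Y$ be the district of $Y$ in the induced graph $G[N]$.

For $R=\{Y\}$ or $R=D_Y$, an **$R$-knot** is a set $S\supseteq R\cup\{A\}$ such that $G[S]$ is a single district and every vertex of $S\setminus(R\cup\{A\})$ has a child in $S$. The four conditions are:

- **(S)** There is no $\{Y\}$-knot.
- **(F)** There is no $D_Y$-knot.
- **(T)** $D_A$ contains neither $Y$ nor a child of $A$.
- **(W)** $Y\notin D_A$, and no connected component of $G[X]$, using edges of both types, contains both a child of $A$ and a parent or spouse of $A$.

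They satisfy

$$\text{(W)}\Rightarrow\text{(T)}\Rightarrow\text{(F)}\Rightarrow\text{(S)}.$$

Indeed, if $Y\notin D_A$, a bidirected path from $A$ to a child joins a spouse of $A$ to that child inside $G[X]$. Any knot puts $Y$ in $D_A$. Finally, the union of a $\{Y\}$-knot with $D_Y$ is a $D_Y$-knot.

Conditions (W) and (T) are connectivity checks, and Lemma A.1 decides (F) and (S) in polynomial time. All proofs are in Appendix A.

### 3.1 Support and Tails

**Theorem 3.1 (Criterion for Shared Support and Tails).**

(i) *If (S) holds, every fully positive model satisfies, for all Borel sets $B$,*

$$p_a\mathbb P_{Y\mid a}(B)\le\mathbb P_{Y(a)}(B)\le|\mathcal X|\max_x\mathbb P_{Y\mid x,a}(B)\le\frac{|\mathcal X|}{\min_x\mathbb P(x\mid a)}\,\mathbb P_{Y\mid a}(B).$$

*Hence the two distributions have the same support and the same integrable functions.*

(ii) *If (S) fails, there is a $0$-extremal, fully positive model in which $(X,A)$ is uniform.*

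### 3.2 Statistical Similarity under Weak Imbalance

Define the imbalance and the outcome variation by

$$\tau=\mathrm{TV}(\mathbb P_X,\mathbb P_{X\mid a}),\qquad\delta=\sup_{x,x'}\mathrm{TV}(\mathbb P_{Y\mid x,a},\mathbb P_{Y\mid x',a}).$$

In the back-door setting, [D] bounds the distance between source and target by $\delta\tau$, and their density ratio by $p_a/\epsilon$. In general the constants depend on the graph. The **re-entry number** $m$ is the largest number of edges leading from outside $D_A$ into $D_A$ on a directed path that starts at $A$.

**Theorem 3.2 (Criterion for the Total Variation Bound).**

(i) *If (T) holds, every model with overlap satisfies*

$$p_a\big(1+\rho^{-(2m+1)}\big)\le\frac{d\mathbb P_{Y(a)}}{d\mathbb P_{Y\mid a}}\le p_a\big(1+\rho^{2m+1}\big),\tag{2}$$

$$\mathrm{TV}(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})\le\delta\tau\,\min\{2m+1,\;16\log(e/\tau)\}.\tag{3}$$

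(ii) *If (T) fails, then for every $\eta>0$ there is an $\eta$-extremal, fully positive model with $A$ independent of $X$, so that $\tau=0$.*

At $m=0$ we recover the constants of [D]. As $m$ grows, the ratio bound deteriorates exponentially, whereas the total variation bound loses at most a logarithm.

Both losses are necessary. Let $G_m$ have the edges

$$X_0\to X_1\to\dots\to X_{2m}\to Y,\qquad X_0\to A\to Y,\qquad A\to X_j\ \ (j\text{ odd}),$$

and all bidirected edges among $A,X_2,X_4,\dots,X_{2m}$. This graph satisfies (T) and has re-entry number $m$.

**Theorem 3.3 (Sharpness of the Constants).** *For every $m\ge0$, the following hold among models on $G_m$ with overlap.*

(i) *For every $\epsilon\in(0,1/2)$, the upper bound in (2) is approached, with $p_a=1/2$.*

(ii) *The supremum of $\mathrm{TV}(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})/(\delta\tau)$, over models with $\delta\tau>0$, equals $2m+1$.*

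(iii) *For every $\tau\in(0,1/32]$, some model with overlap $1/3$ and imbalance $\tau$ satisfies*

$$\mathrm{TV}(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})\ge\frac{\tau}{16}\min\Big\{2m+1,\ \log_2\frac1{16\tau}\Big\}.$$

The Wasserstein bound needs a stronger condition, because a variable can be informative about treatment while varying on a tiny scale. Suppose now that each vertex of $X$ takes values in a Euclidean space, and that all distributions have finite second moments.

**Theorem 3.4 (Criterion for the Wasserstein Bound).**

(i) *If (W) holds, every model with overlap in which $x\mapsto\mathbb P_{Y\mid x,a}$ is $L$-Lipschitz for $W_2$ satisfies*

$$W_2(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})\le L\,W_2(\mathbb P_X,\mathbb P_{X\mid a}).$$

(ii) *If (W) fails, then for all $\eta,\theta>0$ there is an $\eta$-extremal, fully positive model with $L\le W_2(\mu,\nu)$ and $W_2(\mathbb P_X,\mathbb P_{X\mid a})\le\theta$.*

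For $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(1,1)$, the means of source and target in (ii) differ by at least $1/2-\eta$. Thus the Brenier displacement bound of [D] either holds with its original constant or fails with every constant.

### 3.3 Invariant Features

A measurable feature $\phi(Y)$ is *invariant* if it is independent of $X$ given $A=a$.

**Theorem 3.5 (Criterion for Shared Invariant Features).**

(i) *If (F) holds, then in every fully positive model $\mathbb P_{Y(a)}$ is a convex combination of the distributions $\mathbb P_{Y\mid x,a}$. In particular, $\phi_\#\mathbb P_{Y(a)}=\phi_\#\mathbb P_{Y\mid a}$ for every invariant feature.*

(ii) *If (F) fails, then for every $\eta>0$ there is an $\eta$-extremal, fully positive model in which the entire outcome $Y$ is invariant.*

The mixture representation from which [D] starts is therefore necessary for a graph to guarantee feature preservation. It is not necessary for shared support. On graphs satisfying (S) but not (F), part (ii) also shows that the factor $|\mathcal X|$ in the middle inequality of Theorem 3.1 cannot be replaced by a constant.

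The distinctions between (T), (F) and (S) rely on full positivity.

**Corollary 3.6 (Overlap Alone).** *Among models required only to satisfy overlap, each of the following is equivalent to (T):*

1. *Source and target always share support and integrable functions.*
2. *They always agree on invariant features.*
3. *They are equal whenever $\tau=0$.*

## 4 Examples

The effect is identified in each graph below, by the napkin formula in the third row and by the Tian–Pearl condition in the others. All three implications between our conditions are therefore strict, even among identified effects.

| Graph | Edges | (W) | (T) | (F) | (S) |
|---|---|:-:|:-:|:-:|:-:|
| Back door | $Z\to A\to Y,\ Z\to Y$ | yes | yes | yes | yes |
| Extended front door | $A\to M\to M'\to Y,\ A\leftrightarrow M'$ | no | yes | yes | yes |
| Napkin | $Z\to Z'\to A\to Y,\ A\leftrightarrow Z\leftrightarrow Y$ | no | no | yes | yes |
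| Collider front door | $A\to M\to Y,\ Z\to M,\ A\leftrightarrow Z\leftrightarrow Y$ | no | no | no | yes |
| Front door | $A\to M\to Y,\ A\leftrightarrow Y$ | no | no | no | no |

In the third and fourth rows, a $\{Y\}$-knot would contain $Z$ and hence its only child, which has no bidirected edge. In the third row $D_Y=\{Y\}$. In the fourth, $D_Y=\{Z,Y\}$ and $\{A,Z,Y\}$ is a $D_Y$-knot.

**Shared support without shared features.** In the fourth row, let $A$ be a hidden fair coin known to $Z$. Let $u$ be a hidden symbol, uniform on $k$ values and known to $Z$ and $Y$. The variable $Z$ displays $u$ in arm $\bar a$, and an independent uniform symbol in arm $a$. Let $M$ be a slightly noisy copy of $Z$, and put $Y=\mathbf 1\{M=u\}$. Then $Y=1$ has probability exactly $1/k$ in every stratum of arm $a$. For large $k$, however, $\mathbb P(Y(a)=1)$ is close to $1/2$.

**The front door needs a different source.** No similarity with $\mathbb P_{Y\mid a}$ is guaranteed in the last row. The front-door formula (Pearl, 1995) reads

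$$\mathbb P_{Y(a)}=\sum_{a'}p_{a'}\int\mathbb P_{Y\mid M=z,A=a'}\,d\mathbb P_{M\mid a}(z).$$

Replacing $\mathbb P_{M\mid a}$ by $\mathbb P_{M\mid a'}$ gives the pooled distribution $\mathbb P_Y$. Under overlap, the ratio of these two mediator distributions lies in $[\rho^{-2},\rho^2]$. So it is $\mathbb P_Y$ that always shares support and tails with the target.

## 5 Conclusion

For a binary treatment, we characterized the graphs on which each similarity of [D] holds, both under full positivity and under overlap alone. The criteria can be checked before any model is trained, and identification implies none of them.

Our constants are sharp for each re-entry number, though not necessarily for each individual graph. The statements use all the observed ancestors $X$; a smaller set of variables can be studied through the corresponding latent projection. We have not treated multivalued treatments or estimation of the flow.

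## A Mathematical Appendix

### A.1 Technical Lemmas

#### A.1.1 Lemmas for the Upper Bounds

Fix $R=\{Y\}$ or $R=D_Y$. Starting from $S=V$, apply the following operations until neither changes $S$:

1. Replace $S$ by the district of $Y$ in $G[S]$.
2. Delete a vertex of $S\setminus(R\cup\{A\})$ that has no child in $S$.

Call the result $S^*$. It contains $R$, because $G[R]$ is a single district containing $Y$.

Consider a fully positive model, a set $S\ni Y$ and a value $z=(x,a)$. Define

$$F_S(x,B)=\mathbb P\Big(f_v(z_{\mathrm{pa}(v)},U_v)=z_v\text{ for all }v\in S\setminus\{Y\},\ \ f_Y(z_{\mathrm{pa}(Y)},U_Y)\in B\Big).$$

Then $F_V(x,B)=\mathbb P(X=x,A=a,Y\in B)$ and $F_S\ge F_V$. Hence $K_S(x,\cdot)=F_S(x,\cdot)/F_S(x,\mathbb R^p)$ is well defined. Let $\mathcal C$ be the convex hull of $\{\mathbb P_{Y\mid x,a}:x\in\mathcal X\}$.

**Lemma A.1 (Pruning).** *An $R$-knot exists if and only if $A\in S^*$. In every fully positive model, $K_{S^*}(x,\cdot)\in\mathcal C$ for all $x$.*

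*Proof.* If $A\in S^*$, then $S^*$ is a knot. Conversely, neither operation removes a vertex of a knot contained in $S$.

Initially $K_V(x,\cdot)=\mathbb P_{Y\mid x,a}\in\mathcal C$. If $T$ is the district of $Y$ in $G[S]$, independence gives $F_S(x,B)=c(x)F_T(x,B)$ with $c(x)>0$. Therefore

$$K_T=K_S.\tag{4}$$

If $v\in S\cap X$ has no child in $S$, then $x_v$ occurs only in the equation for $v$. Thus $F_{S\setminus\{v\}}=\sum_{x_v}F_S$, and $K_{S\setminus\{v\}}(x,\cdot)$ is a convex combination of distributions $K_S(x',\cdot)$. Both operations preserve membership in $\mathcal C$. ∎

Now assume (T) and overlap. We divide $X$ into blocks numbered $0,\dots,2m+1$. Block $0$ consists of the non-descendants of $A$. A descendant $v$ belongs to block $j$ if $j$ is the largest number of crossings between $D_A$ and its complement on a directed path from $A$ to $v$.

By (T), every descendant of $A$ in $X$ has $j\ge1$. It lies in $D_A$ exactly when $j$ is even. Block numbers do not decrease along directed edges.

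Write $P=\mathbb P_{X\mid a}$ and $\bar P=\mathbb P_{X\mid\bar a}$. A subscript $j$ denotes the marginal on blocks $0,\dots,j$. Put

$$\ell_j=\frac{d\bar P_j}{dP_j},\qquad r_j=\prod_{\substack{0\le i\le j\\ i\text{ even}}}\frac{\ell_i}{\ell_{i-1}},\qquad \ell_{-1}=r_{-1}=1,\qquad r=r_{2m+1}.$$

**Lemma A.2 (Alternating Likelihood Ratio).** *Under (T) and overlap, let $H$ be the distribution of $X(a)$ given $A=\bar a$. Under $H$, even blocks follow the conditional distributions of $\bar P$ given the preceding blocks, and odd blocks follow those of $P$. Moreover,*

$$\frac{dH}{dP}=r,\qquad\mathbb P_{X(a)}=p_aP+(1-p_a)H,\qquad\mathbb P_{Y(a)}=\int\mathbb P_{Y\mid x,a}\,d\mathbb P_{X(a)}(x).$$

*Proof.* Order the vertices topologically: block $0$, then $A$, then the remaining blocks, then $Y$. Let $T=(T_i)$ list their observed values. Let $T^*$ list their values under the intervention, except that its treatment entry is the observed $A$. Let $\iota$ overwrite the treatment entry of a list, if present, with $a$.

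The variables $U=(U_v)_{v\in D_A}$ and $U'=(U_v)_{v\notin D_A}$ are independent. No vertex of $D_A$ is a child of $A$. Hence, for suitable measurable functions $h_i$,

$$\begin{array}{lll}
T_i=h_i(T_{<i},U),&T_i^*=h_i(T^*_{<i},U)&\text{inside }D_A,\\[2pt]
T_i=h_i(T_{<i},U'),&T_i^*=h_i(\iota T^*_{<i},U')&\text{outside }D_A.
\end{array}$$

A probability kernel into a product of standard Borel spaces has a jointly measurable disintegration (Kallenberg, 2017, Ch. 1). We use this to define kernels recursively, starting from the distributions $\lambda_0$ of $U$ and $\lambda_0'$ of $U'$.

At an inside vertex, draw $u\sim\lambda_{i-1}(\cdot\mid t_{<i})$ and disintegrate the distribution of $(h_i(t_{<i},u),u)$ as

$$\kappa_i(dt_i\mid t_{<i})\,\lambda_i(du\mid t_{\le i}).$$

Keep $\lambda_i'=\lambda_{i-1}'$. At an outside vertex, do the same with $\lambda$ and $\lambda'$ exchanged.

Each step conditions on a function of only one of two conditionally independent variables. By induction,

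$$(U,U')\mid\{T_{\le i}=t\}\sim\lambda_i(\cdot\mid t)\otimes\lambda_i'(\cdot\mid t),$$

$$(U,U')\mid\{T^*_{\le i}=t\}\sim\lambda_i(\cdot\mid t)\otimes\lambda_i'(\cdot\mid\iota t).$$

So the $\kappa_i$ are versions of the observational conditional distributions. The list $T^*$ is generated by $\kappa_i(\cdot\mid t)$ inside $D_A$ and by $\kappa_i(\cdot\mid\iota t)$ outside it. The two lists agree up to and including $A$, which gives the description of $H$.

Overlap makes $P$ and $\bar P$ equivalent. For $P$-almost every past, the ratio of their conditional distributions for block $j$ is $\ell_j/\ell_{j-1}$. Induction gives $dH_j=r_j\,dP_j$, so the choice of versions is immaterial.

The second identity follows from $X(a)=X$ on $\{A=a\}$. The third holds because $Y\notin D_A$, so its kernel in $T^*$ is $\mathbb P_{Y\mid x,a}$. ∎

#### A.1.2 Lemmas for the Counterexamples

The next constructions use only private randomness and independent hidden variables attached to bidirected edges. We adopt three conventions.

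*Coordinates.* Each vertex of $X$ records a finite, possibly empty, list of coordinates with finite alphabets. A *noisy* coordinate is replaced by an independent uniform symbol with probability $\gamma$, independently of everything else.

*Sending.* Each vertex of $X$ has a directed path that stays in $X$ until it reaches $A$ or $Y$. To *send* a value along this path, the first vertex records a noisy copy of it. Each later vertex of $X$ on the path records a noisy copy of its predecessor's copy. Each transmission uses new coordinates.

*Outcomes.* The vertex $Y$ computes a bit $\beta$. Using private randomness, it draws from $\mu$ if $\beta=0$ and from $\nu$ if $\beta=1$. Write $\beta(a)$ for this bit under the intervention. By consistency, the model is $\eta$-extremal whenever

$$p_a=\tfrac12,\qquad\mathbb P\big(\beta(a)\ne A\oplus a\big)\le\eta/2.\tag{5}$$

**Lemma A.3 (Sharing the Treatment across a Knot).** *Let $S$ be an $R$-knot. There are equations in which each $v\in S$ computes a bit $\xi_v$, the vertices of $S\setminus(R\cup\{A\})$ record their bits, and $A=a\oplus\xi_A$, such that*

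$$(\xi_v)_{v\in S\setminus\{Y\}}\text{ is uniform},\qquad\bigoplus_{v\in R}\xi_v=A\oplus a.$$

*No equation uses $A$ as an argument.*

*Proof.* Choose a bidirected spanning tree of $S$ and place independent fair bits on its edges. Let $s_v$ be the sum modulo two of the bits incident to $v$. For each $u\in S\setminus(R\cup\{A\})$, choose a child $c(u)\in S$. In topological order, set

$$\xi_v=s_v\oplus\bigoplus_{u:\,c(u)=v}\xi_u.$$

Root the tree at $Y$. Solving from the leaves shows that the edge bits correspond bijectively to $(s_v)_{v\ne Y}$. The map from this vector to $(\xi_v)_{v\ne Y}$ is triangular with unit diagonal. This proves uniformity.

Now sum the equations over $S$. Every edge bit cancels, and so does every $\xi_u$ with $u\notin R\cup\{A\}$. What remains is $\xi_A=\bigoplus_{v\in R}\xi_v$. ∎

**Lemma A.4 (Parity along a Path).** *Let $A=v_0,v_1,\dots,v_n$ be a path of distinct vertices, with interior in $X$, whose first edge has an arrowhead at $A$. Suppose that either $v_n\in X$ is a child of $A$, or $v_n=Y$ and every edge is bidirected. For each $\eta>0$ there is an $\eta$-extremal, fully positive model whose coordinates are bits $X=(C,E)$, where:*

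1. *$C$ is independent of $A$;*
2. *$E$ has one bit for each directed edge of the path;*
3. *$\mathbb P_{Y\mid x,a}$ is a mixture of $\mu$ and $\nu$ that depends only on $C$.*

*If every edge is bidirected, there is also a $0$-extremal model in which $X$ is independent of $A$ and $Y$ is invariant.*

*Proof.* We associate a bit $b_i$ with the edge between $v_{i-1}$ and $v_i$. If $v_n\in X$, close the path with the edge $A\to v_n$ and let $b_{n+1}$ be the treatment value that $v_n$ reads. If $v_n=Y$, put $b_{n+1}=a$.

On a bidirected edge, $b_i$ is a hidden fair coin. On a directed edge with $i\le n$, it is a noisy coordinate of the tail vertex. These coordinates form $E$. Each $v_i\in X$ acts according to the number of arrowheads at $v_i$ on its two edges.

- With none, it tosses a fair coin and records $b_i$ and $b_{i+1}$ as noisy copies of that coin.
- With one, it records the outgoing bit as a noisy copy of the incoming bit.
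- With two, it sends $b_i\oplus b_{i+1}$ to $A$ or to $Y$, along one fixed path.

The coordinates used for sending form $C$. Let $A$ be a noisy copy of the sum of $b_1$ and all bits that $A$ receives. Let $\beta$ be the sum of the bits that $Y$ receives, plus $b_n\oplus a$ if $v_n=Y$. All sums are modulo two.

*Balance.* Flip every fair coin, together with the replacement symbols of $E$ and of $A$. This preserves the distribution of the underlying randomness. By induction in topological order, it flips $b_1,\dots,b_n$ and $A$, and leaves $C$ unchanged. Hence $A$ is fair and independent of $C$.

*Outcome distribution.* If $v_n\in X$, then $\beta$ is a function of $C$. Otherwise $E$ is empty. Property 3 holds in both cases.

*Extremality.* Intervene, so that $b_{n+1}=a$, and suppose that no replacement occurs. The inputs of $A$ are unaffected by the intervention. At a vertex $v_i\in X$ that originates no transmission, $b_i=b_{i+1}$. Therefore

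$$A\oplus\beta(a)=b_1\oplus\bigoplus_{i=1}^n(b_i\oplus b_{i+1})=a.$$

Thus (5) holds for small $\gamma>0$.

*Positivity.* With positive probability, $A$ and all coordinates are replaced. On that event $(X,A)$ is uniform, so the model is fully positive.

For the last assertion take $\gamma=0$. Then $X=C$, and $\beta=0$ on $\{A=a\}$. ∎

### A.2 Main Results

**Proof of Theorem 3.1.** For (i), prune with $R=\{Y\}$. By Lemma A.1, $A\notin S^*$. Summing over the values of $X(a)$ gives

$$\mathbb P_{Y(a)}(B)=\sum_xF_{V\setminus\{A\}}(x,B)\le\sum_xF_{S^*}(x,B)\le\sum_xK_{S^*}(x,B)\le|\mathcal X|\max_x\mathbb P_{Y\mid x,a}(B).$$

The remaining inequalities follow from (1) and from $\mathbb P_{Y\mid a}\ge\mathbb P(x\mid a)\,\mathbb P_{Y\mid x,a}$.

For (ii), apply Lemma A.3 with $R=\{Y\}$ and set $\beta=\xi_Y$. Then $(X,A)$ is uniform and (5) holds with $\eta=0$. ∎

**Proof of Theorem 3.2.** *Density ratio.* The quantity $o_j=(1-p_a)\ell_j/p_a$ is the conditional odds of $\bar a$ against $a$, given blocks $0,\dots,j$. Overlap and the tower property give $o_j\in[\rho^{-1},\rho]$. By Lemma A.2,

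$$\frac{d\mathbb P_{X(a)}}{dP}=p_a\left(1+\frac{o_0o_2\cdots o_{2m}}{o_1o_3\cdots o_{2m-1}}\right).\tag{6}$$

The resulting bounds on measures are preserved by the kernel $\mathbb P_{Y\mid x,a}$. This proves (2).

*Reduction of the total variation bound.* Put $t=\mathrm{TV}(P,\bar P)$, so that $\tau=(1-p_a)t\le t$. Dobrushin's inequality, used as in [D], says that the kernel $\mathbb P_{Y\mid x,a}$ contracts total variation by a factor $\delta$. Therefore

$$\mathrm{TV}(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})\le\delta(1-p_a)\,\mathrm{TV}(H,P).$$

It suffices to bound $\mathrm{TV}(H,P)$ by $(2m+1)t$ and by $16t\log(e/t)$.

*The linear bound.* We claim that $\mathrm{TV}(H_j,\bar P_j)\le jt$ for even $j$, and $\mathrm{TV}(H_j,P_j)\le jt$ for odd $j$. This holds at $j=0$. For odd $j$, the distributions $H$ and $P$ use the same kernel for block $j$, so

$$\mathrm{TV}(H_j,P_j)=\mathrm{TV}(H_{j-1},P_{j-1})\le\mathrm{TV}(H_{j-1},\bar P_{j-1})+t\le jt.$$

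The even step is symmetric. Take $j=2m+1$.

*The logarithmic bound.* Assume $t>0$. Under $P$, the sequence $\ell_j-1$ is a martingale with $L^1$ norm at most $2t$. Let $\sigma$ be the first $j$ with $\ell_j<1/2$ or $r_j>2$. Then $g_j=r_{j\wedge\sigma}-1$ satisfies

$$g_j-g_{j-1}=\mathbf 1\{j\text{ even},\ j\le\sigma\}\,\frac{r_{j-1}}{\ell_{j-1}}\,(\ell_j-\ell_{j-1}).$$

The multipliers are predictable and lie in $[0,4]$.

Burkholder (1979) proved that a transform $g$ of a real martingale $f$ by predictable multipliers in $[-1,1]$ satisfies $s\,P(\max_j|g_j|\ge s)\le2\max_j\mathbb E|f_j|$. Writing $g^*=\max_j|g_j|$ and rescaling by $4$, we obtain $P(g^*\ge s)\le16t/s$.

Doob's inequality for the submartingale $(1-\ell_j)_+$ gives $P(\min_j\ell_j<1/2)\le2t$. Outside this event, either no stopping occurs or $g^*>1$. In both cases $(1-r)_+\le\min\{1,g^*\}$. Consequently,

$$\mathrm{TV}(H,P)=\mathbb E_P(1-r)_+\le2t+t+\int_t^1\frac{16t}{s}\,ds\le16t\log(e/t).$$

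*The converse.* If $Y\in D_A$, take a bidirected path from $A$ to $Y$. Otherwise take one from $A$ to a child of $A$; it avoids $Y$. Lemma A.4 applies with $E$ empty. ∎

**Proof of Theorem 3.3.** Let $P$ be a finitely supported distribution of $(Z_0,\dots,Z_{2m})$. Let $\ell_j(Z_0,\dots,Z_j)$ be a strictly positive $P$-martingale with mean one, and put $d\bar P=\ell_{2m}\,dP$. We first realize this pair on $G_m$.

Draw $X_0=Z_0$ from $(P_0+\bar P_0)/2$. Let $U$ be uniform on $[0,1]$ and shared by $A,X_2,\dots,X_{2m}$. Set $A=a$ exactly when $U\le1/(1+\ell_0)$.

Each later vertex records $X_j=(X_{j-1},Z_j)$. It draws $Z_j$ from the conditional distribution under $P$ or $\bar P$, according to whether the treatment is $a$ or $\bar a$. Odd vertices read the treatment from their parent $A$. Even vertices recompute it from $(Z_0,U)$. Finally, let $Y$ be an injective function of $X_{2m}$.

Then $p_a=1/2$, the arms have distributions $P$ and $\bar P$, and $\mathbb P(A=a\mid X)=1/(1+\ell_{2m})$. In the examples below $\delta=1$. By Lemma A.2,

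$$\tau=\tfrac14\mathbb E_P|\ell_{2m}-1|,\qquad\mathrm{TV}(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})=\tfrac14\mathbb E_P|r-1|,\qquad r=\prod_{j=0}^{2m}\ell_j^{(-1)^j}.\tag{7}$$

*Part (i).* Fix $1<s<\rho$ and start from $\ell_{-1}=1$. At an even step, the martingale moves to $s$ or is absorbed at $1/\rho$. At an odd step, it moves to $1/s$ or is absorbed at $\rho$. Before absorption, its value lies strictly between the two destinations, so both have positive probability.

The model has overlap $\epsilon$. On the path that is never absorbed, $r=s^{2m+1}$. Apply (6) and let $s\uparrow\rho$.

*Parts (ii) and (iii).* Let $Z_0$ be a fair sign, and let $Z_1,Z_2,\dots$ be independent Bernoulli$(1/q)$ variables, with $q\ge2$. For an even $n\le2m$ and $0<\theta\le q^{-n}/2$, put

$$\ell_j=1+\theta Z_0\prod_{i=1}^{j\wedge n}(qZ_i).$$

This martingale stays in $[1/2,3/2]$, so the model has overlap $1/3$. By (7), $\tau=\theta/4$.

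Let $J$ be the length of the initial run of ones in $Z_1,\dots,Z_n$. Factors of $r$ after index $n$ cancel in pairs. For $0\le k\le n$, we thus have

$$P(J=k)\ge(1-q^{-1})q^{-k},\qquad\log r=\sum_{j=0}^k(-1)^j\log(1+\theta Z_0q^j)\ \text{ on }\{J=k\}.$$

If $0<c_0<\dots<c_k$ and $c_{-1}=0$, then

$$c_k-c_{k-1}\le\Big|\sum_{j=0}^k(-1)^jc_j\Big|\le c_k.\tag{8}$$

Applying (8) with $c_j=q^j$ gives

$$\lim_{\theta\downarrow0}\frac{\mathbb E_P|r-1|}{\theta}=\sum_{k=0}^nP(J=k)\Big|\sum_{j=0}^k(-q)^j\Big|\ge(n+1)(1-q^{-1})^2.$$

Take $n=2m$ and let $q\to\infty$. Together with (3), this proves (ii).

For (iii), take $q=2$ and $\theta=4\tau$. Let $n$ be the largest even integer not exceeding $\min\{2m,\log_2(1/(8\tau))\}$.

The event $\{Z_0=-1,J=k\}$ has probability at least $2^{-k-2}$. On it, (8) with $c_j=-\log(1-\theta2^j)$ gives $\theta2^{k-1}\le|\log r|\le\log2$. Hence $|r-1|\ge\frac12|\log r|\ge\theta2^{k-2}$. Summing over $k$ in (7) yields

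$$\mathrm{TV}(\mathbb P_{Y(a)},\mathbb P_{Y\mid a})\ge\frac{(n+1)\theta}{64}=\frac{(n+1)\tau}{16}.$$

Finally, $n+1\ge\min\{2m+1,\log_2(1/(16\tau))\}$. ∎

**Proof of Theorem 3.4.** For (i), let $X''$ be the union of the components of $G[X]$ that contain a child of $A$, and let $X'=X\setminus X''$. By (W), the only edges between $X''$ and $X'\cup\{A\}$ are directed out of $A$.

Thus $X'(a)=X'$, and $X''(a)$ is independent of $(X',A)$. If $\Lambda$ is the distribution of $X''(a)$, then

$$\mathbb P_{X(a)}=\mathbb P_{X'}\otimes\Lambda,\qquad\mathbb P_{X\mid a}=\mathbb P_{X'\mid a}\otimes\Lambda.$$

It follows that

$$W_2(\mathbb P_{X(a)},\mathbb P_{X\mid a})\le W_2(\mathbb P_{X'},\mathbb P_{X'\mid a})\le W_2(\mathbb P_X,\mathbb P_{X\mid a}).$$

Since (W) implies (T), Lemma A.2 expresses target and source as the images of $\mathbb P_{X(a)}$ and $\mathbb P_{X\mid a}$ under the same kernel. An $L$-Lipschitz kernel increases $W_2$ by at most a factor $L$, as one sees by mixing optimal couplings [D, proof of Theorem 3.2]. This proves (i).

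For (ii), if $Y\in D_A$, apply Lemma A.4 to a bidirected path from $A$ to $Y$. Otherwise apply it to a path that goes from $A$ to a parent or spouse, and then inside $G[X]$ to a child of $A$.

Encode the bits of $C$ by $\{0,1\}$ and those of $E$ by $\{0,\theta/\sqrt n\}$. Since $C$ is independent of $A$, we can couple $\mathbb P_X$ and $\mathbb P_{X\mid a}$ so that $C$ agrees. Their $W_2$ distance is therefore at most $\theta$.

Two values of $x$ with different outcome distributions differ in $C$, so they are at distance at least one. Any two mixtures of $\mu$ and $\nu$ are within $W_2(\mu,\nu)$ of each other. Hence $L\le W_2(\mu,\nu)$. ∎

**Proof of Theorem 3.5.** For (i), prune with $R=D_Y$. By Lemma A.1, $A\notin S^*$. Following children inside $S^*$ leads from any of its vertices to $D_Y$, so $S^*\subseteq N$. Since $G[S^*]$ is a single district containing $D_Y$, we get $S^*=D_Y$.

By (4) and Lemma A.1, $K_N(x,\cdot)=K_{D_Y}(x,\cdot)\in\mathcal C$. All parents of vertices in $N$ lie in $N\cup\{A\}$. Summing over the values of $N\setminus\{Y\}$ under the intervention gives

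$$\mathbb P_{Y(a)}=\sum_{x_{N\setminus\{Y\}}}F_N(x,\mathbb R^p)\,K_N(x,\cdot).$$

The weights sum to one, so $\mathbb P_{Y(a)}\in\mathcal C$. An invariant feature has the same distribution under every member of $\mathcal C$.

For (ii), start from Lemma A.3 with $R=D_Y$. The bits $\xi_v$, $v\in D_Y$, sum to $A\oplus a$. We make these vertices disclose a secret exactly when that sum is one.

*Keys.* Choose a bidirected walk $w_1,\dots,w_n=Y$ in $D_Y$ that visits every vertex of $D_Y$. Put $\zeta_i=\xi_{w_i}$ on a first visit and $\zeta_i=0$ on later visits. Then $\bigoplus_i\zeta_i=A\oplus a$.

Fix $k\ge2$. Take keys $u_i(c)\in\mathbb Z_k$ for $0\le i\le n$ and $c\in\{0,1\}$. Set $u_0(1)=0$, and let all other keys be uniform and independent of everything else. The pair $u_0$ is private to $w_1$, and $u_n$ is private to $Y$. Each remaining pair $u_i$ is attached to the edge $w_i\leftrightarrow w_{i+1}$. The secret is $u_n(0)$.

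*Messages.* The vertex $w_i$ computes

$$e_i(c)=u_i(c\oplus\zeta_i)-u_{i-1}(c),\qquad c\in\{0,1\}.$$

If $w_i\ne Y$, it sends $(\zeta_i,e_i(0),e_i(1))$ to $Y$. A directed path avoiding $A$ exists because $w_i\in N$.

*Decoding.* Put $c_0=1$ and $c_i=c_{i-1}\oplus\zeta_i$. The keys telescope:

$$\sum_{i=1}^ne_i(c_{i-1})=u_n(1\oplus A\oplus a).\tag{9}$$

The vertex $Y$ evaluates the left side using its own messages and the possibly corrupted ones it receives. Call the result $\hat u$, and set $\beta=\mathbf 1\{\hat u=u_n(0)\}$. No equation uses $A$ as an argument, so $\beta(a)=\beta$.

*Arm $\bar a$.* By (9), $\beta=1$ unless a replacement occurs.

*Arm $a$.* Condition on the tree bits of Lemma A.3, with $A=a$. Put $\bar c_i=1\oplus c_i$, so that $\bar c_0=\bar c_n=0$. Add the same element of $\mathbb Z_k$ to all the keys $u_0(\bar c_0),\dots,u_n(\bar c_n)$. This preserves the distribution of the keys and the value of every message, but shifts the secret.

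Hence, given $A=a$, the secret is uniform and independent of the tree bits, the messages and the transmission noise taken together. The pair $(X,\hat u)$ is a function of these variables. So $\beta$ is Bernoulli$(1/k)$ and independent of $X$ in arm $a$. Thus $Y$ is invariant.

*Extremality and positivity.* The two arms together give (5) for large $k$ and small $\gamma>0$. The recorded bits of Lemma A.3 and $A$ are jointly uniform, and all other coordinates are noisy. On the event that every noisy coordinate is replaced, $(X,A)$ is uniform. The model is therefore fully positive. ∎

**Proof of Corollary 3.6.** Assume (T). Statements 1 and 3 follow from (2) and (3). For an invariant feature, $\phi_\#\mathbb P_{Y\mid x,a}=\phi_\#\mathbb P_{Y\mid a}$ for $\mathbb P_{X\mid a}$-almost every $x$. Lemma A.2 gives $\mathbb P_{X(a)}\ll\mathbb P_{X\mid a}$, and its mixture formula then yields statement 2.

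If (T) fails, apply the last assertion of Lemma A.4 to the bidirected path used for Theorem 3.2(ii). The resulting model has overlap $1/2$, zero imbalance and an invariant outcome. Its source is $\mu$ and its target is $(\mu+\nu)/2$. Choosing $\mu$ and $\nu$ with disjoint supports violates all three statements. ∎
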